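# Rapid mixing of the Gibbs sampler does not yield tractable transport or normalizing constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi$ be a posterior distribution on $\mathbb R^d$ with a standard Gaussian prior. When the Gibbs sampler explores $\pi$ quickly, one may hope that the same full conditional distributions also provide a tractable transport map from the prior to $\pi$, and hence an estimate of the marginal likelihood $Z$. We show that this fails in general. For every $\varepsilon\in(0,1)$ we construct smooth posteriors whose full conditionals lie within a factor $e^{\varepsilon}$ of the prior marginal, and on which the Gibbs sampler contracts relative entropy at no less than $e^{-\varepsilon}$ times its rate for independent coordinates. Put $R=\exp(cd^{1/6})$, where $c>0$ depends on $\varepsilon$. No algorithm estimates $Z$ within a factor $R$ on all these posteriors from $R$ queries, even if a query returns every full conditional at a point or an exact posterior draw. In the same query model, invertible samplers fail even when $Z$ is known and $R$ bits of parameters are tuned with unlimited computation. This applies to Gibbs flows, normalizing flows and annealed importance samplers along any path that can be evaluated within the budget. Under the SXDH assumption of pairing-based cryptography, approximating $Z$ remains hard for explicit likelihoods computable in polynomial time.

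**Keywords:** Gibbs sampler; Mass transport; Normalizing constants; Normalizing flows; Query complexity.

## 1 Introduction

Bayesian computation has two basic tasks: drawing samples from a posterior distribution and evaluating its normalizing constant. Much methodology tries to turn a successful sampler into a solution of the second task. Examples include estimating the marginal likelihood from Gibbs output [5], bridge and path sampling [12], and annealed importance sampling [23].

Transport methods address both tasks together. An invertible map that pushes the prior close to the posterior gives approximate samples, and its Jacobian gives importance weights. Heng, Doucet and Pokern [16] proposed building such a map from full conditional distributions along a curve of tempered posteriors. Their Gibbs flow is approximate, and its error is controlled by the dependence between coordinates. This raises the question studied here. If the Gibbs sampler works well on the posterior, can some choice of curve, velocity field and Markov kernels always produce an accurate and tractable transport?

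Existing positive results assume more than good behaviour at the target. Reductions from counting to sampling use samplers for conditioned or tempered versions of the model [4, 19]. The algorithms of [10] use log-concavity, and the bounds of [14] depend on the action of an entire curve. On the negative side, geometric tempering can worsen functional inequalities exponentially [3], and statistical physics calculations indicate that denoising paths can meet phase transitions which Markov chains avoid [13]. These obstructions concern particular paths and leave open that a better path exists. The lower bound of [10] covers all algorithms, but is only about linear in the dimension.

We give an obstruction that does not depend on the path or on the algorithm. Our posteriors are sampled by $O(d\log d)$ Gibbs updates and satisfy a logarithmic Sobolev inequality with almost the Gaussian constant. Yet estimating their normalizing constants requires $\exp(cd^{1/6})$ queries. To our knowledge, no superpolynomial lower bound was known under either of these mixing hypotheses. We also show that the difficulty goes beyond finding a good flow: within any family of invertible samplers with a moderate number of parameter bits and queries, a good one need not exist. Finally, a standard cryptographic assumption allows us to dispense with the query model.

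The construction hides a large, rapidly mixing graph in the likelihood. The Gibbs sampler walks on the graph and the normalizing constant counts its vertices. An invertible sampler would have to find a route from a random vertex back to known ones.

The difficulty of these graph problems is classical, and our arguments for them follow those for Simon's problem [26] and generic discrete logarithms [25]; see also [1]. Related separations between sampling and compression or inversion appear in [18, 28]. Preprocessing for discrete logarithms is treated in [7], and we use the familiar cryptographic device of removing advice by solving many instances at once. We also borrow the decomposition of mixtures [11, 21], concatenated codes [27], and the hiding of matrix rank in exponents [2]. Our contribution is an embedding which transfers these difficulties to smooth posteriors that are almost ideal for the Gibbs sampler, together with the resulting limits on transport. The results are worst-case statements and make no claim about log-concave targets or sparse graphical models. The exponent $1/6$ has not been optimized.

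Section 2 describes the class of posteriors and the computational model. Section 3 states the lower bounds, and Section 4 presents the construction. Section 5 applies the results to importance samplers and Gibbs flows. Proofs are collected in the Appendix.

## 2 Sampling and transport with full conditionals

### 2.1 Posteriors on which the Gibbs sampler is almost ideal

Let $\pi_0=\mathcal N(0,I_d)$. Let $L:\mathbb R^d\to(0,\infty)$ be infinitely differentiable, bounded, and bounded away from zero. Write

$$
\pi(x)=\frac{\pi_0(x)L(x)}{Z},\qquad Z=\int L\,{\rm d}\pi_0 .
$$

For a distribution $\mu$ and a bounded function $f\ge0$, define

$$
\operatorname{Ent}_\mu f=\mu(f\log f)-\mu(f)\log\mu(f),\qquad
\mathcal E_\mu(f)=\sum_{i=1}^d\int\operatorname{Ent}_{\mu(\cdot|x_{-i})}f\;\mu({\rm d}x).
$$

For $\varepsilon\in(0,1)$, let $\mathcal C_d(\varepsilon)$ be the class of such likelihoods that satisfy the following conditions.

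**A1.** (nearly Gaussian full conditionals) $e^{-\varepsilon}\le\pi(x_i|x_{-i})/\pi_0(x_i)\le e^{\varepsilon}$ for all $i$ and $x$.

**A2.** (nearly exact tensorization) $\operatorname{Ent}_\pi f\le e^{\varepsilon}\mathcal E_\pi(f)$ for all bounded $f\ge0$.

**A3.** (smoothness) Every first and second partial derivative of $\log L$ is at most $\varepsilon$ in absolute value.

Assumption A2 is approximate tensorization of entropy [6]. Product distributions satisfy it with constant one, which is the smallest possible value. Assumption A3 makes each full conditional strongly log-concave. It bounds the operator norm of $\nabla^2\log L$ only by $\varepsilon d$.

**Proposition 1.** *Let $L\in\mathcal C_d(\varepsilon)$, and let $\mu_t$ be the distribution of the random scan Gibbs sampler after $t$ single-coordinate updates, started from $\pi_0$. Then*

$$
{\rm KL}(\mu_t\,\|\,\pi)\le2\varepsilon d\,\exp(-e^{-\varepsilon}t/d).
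$$

*Moreover, $\operatorname{Ent}_\pi g^2\le2e^{3\varepsilon}\int|\nabla g|^2\,{\rm d}\pi$ for all bounded smooth $g$.*

Viewed as a function of its random inputs, the Gibbs sampler is therefore an efficient approximate transport map onto $\pi$. It supplies neither an inverse nor a computable density.

### 2.2 Queries and two-way samplers

A *line query* at $x\in\mathbb R^d$ returns $L$ and all its derivatives along the whole of each of the $d$ coordinate lines through $x$. One query thus determines every full conditional at $x$, and every one-dimensional integral needed for the Gibbs velocity field of [16] at $x$, at all temperatures. A *posterior draw* returns an independent sample from $\pi$. Algorithms may be adaptive and randomized, and computation between queries is free.

A *two-way sampler* has three parts:

- a probability measure $\lambda$ on a standard Borel space, not depending on $L$;
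- a deterministic algorithm $F$ that maps noise $\xi$ to a point of $\mathbb R^d$;
- a randomized algorithm $B$ that maps a point of $\mathbb R^d$ back to noise.

Both algorithms may make line queries. The *overlap* of the sampler is

$$
1-\big\|\operatorname{Law}(\xi,F(\xi))-\operatorname{Law}(B(X),X)\big\|_{\rm TV},
\qquad \xi\sim\lambda,\quad X\sim\pi .
$$

For an invertible map $T$, the choice $(\lambda,F,B)=(\pi_0,T,T^{-1})$ has overlap $1-\|T_\#\pi_0-\pi\|_{\rm TV}$. An exact invertible transport has overlap one.

## 3 Lower bounds

Fix $\varepsilon\in(0,1)$. There are constants $c>0$ and $d_0$, depending only on $\varepsilon$, such that Theorems 1 and 2 hold for every $d\ge d_0$ with

$$
R=\exp(cd^{1/6}).
$$

### 3.1 Normalizing constants

**Theorem 1.** *Suppose an algorithm returns $\hat Z$ after at most $R$ line queries and posterior draws. Then there is $L\in\mathcal C_d(\varepsilon)$ for which*

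$$
\mathbb P\big(Z/R\le\hat Z\le RZ\big)\le\frac12+\frac1R .
$$

Since exact draws are allowed, the theorem includes estimators that post-process the output of a Markov chain.

### 3.2 Invertible transport

Theorem 1 leaves open the possibility that a small and accurate flow exists but is expensive to train. The next result excludes this.

**Theorem 2.** *Let $\mathcal S$ be any collection of at most $2^R$ two-way samplers whose algorithms $F$ and $B$ each make at most $R$ line queries. Then there is $L\in\mathcal C_d(\varepsilon)$ on which every member of $\mathcal S$ has overlap at most $1/R$.*

One may take $\mathcal S$ to be an architecture with $R$ bits of parameters. The parameters can be chosen with complete knowledge of $L$. In particular, they can store $Z$ to high precision.

### 3.3 Explicit likelihoods

We use the following form of the symmetric external Diffie–Hellman (SXDH) assumption; see [9] for the algebraic framework. A polynomial-time generator produces a prime $p$ of prescribed bit length, groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of order $p$ with generators, and a nondegenerate bilinear pairing $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique, efficiently recognizable encodings, and all operations are efficient. The assumption is that, in each of $\mathbb G_1$ and $\mathbb G_2$ with its generator $g$, no randomized polynomial-time algorithm distinguishes $(g^x,g^y,g^{xy})$ from $(g^x,g^y,g^z)$ with non-negligible advantage, where $x,y,z$ are independent and uniform.

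**Theorem 3.** *Assume SXDH, and let $\varepsilon\in(0,1)$. There are a constant $c'>0$ and a family of likelihoods in $\bigcup_d\mathcal C_d(\varepsilon)$ with the following properties.*

1. *Each likelihood has a description of length polynomial in $d$. From it, $\log L(x)$ can be computed at rational $x$ in time polynomial in $d$, the length of $x$ and the number of digits required.*
2. *No randomized polynomial-time algorithm, given this description, estimates $Z$ within a factor $\exp(d^{c'})$ with probability at least $2/3$ on the whole family.*

## 4 A posterior that hides a graph

### 4.1 Networks and codewords

A *network* with parameter $m$ consists of a set $V\subseteq\{0,1\}^m$, a known root $o\in V$, and $D\le m$ permutations $s_1,\dots,s_D$ of $V$. We require that, for $u$ uniform on $V$ and every real function $f$,

$$
\operatorname{Var}f(u)\le\sum_{a=1}^D\mathbb E\big(f(s_au)-f(u)\big)^2. \tag{1}
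$$

There are three *network operations*. A *test* decides whether a string belongs to $V$. A *step* applies some $s_a$ or $s_a^{-1}$ to a known vertex. A *draw* returns a uniform vertex.

Let $\beta=\varepsilon/C_0$, where $C_0\ge4$ is a large absolute constant, and let $\eta=\beta/64$. Let $Q$ be the power of two in $[32m/\eta^4,64m/\eta^4)$, and put $n=Q^2$. Regard $u\in\{0,1\}^m$ as the coefficient vector of a polynomial $p_u$ over $\mathbb F_Q$. Its Reed–Solomon–Hadamard codeword $\sigma(u)\in\{\pm1\}^n$ is

$$
\sigma(u)_{y,z}=(-1)^{\operatorname{Tr}(z\,p_u(y))},\qquad y,z\in\mathbb F_Q,
$$

where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. Orthogonality of characters gives

$$
\langle\sigma(u),\sigma(v)\rangle=Q\cdot\#\{y:p_u(y)=p_v(y)\}\ge0. \tag{2}
$$

### 4.2 A mixture of weak tilts

For $h\in[-\beta,\beta]^n$, define a product density on the torus $(\mathbb R/\mathbb Z)^n$ by

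$$
r_h(\theta)=\exp\sum_{i=1}^n\big(h_i\cos(2\pi\theta_i)-\kappa(h_i)\big),
\qquad \kappa(t)=\log\int_0^1e^{t\cos(2\pi s)}\,{\rm d}s .
$$

We place a segment of such densities along each edge of the network. One more segment joins the uniform density to the root. For $0\le j\le Q$, set

$$
h(u,a,j)=\beta\Big(\big(1-\tfrac jQ\big)\sigma(u)+\tfrac jQ\,\sigma(s_au)\Big),
\qquad h(*,j)=\beta\tfrac jQ\,\sigma(o).
$$

Let $\mathcal I$ be the set of all these indices with $j<Q$, so that $|\mathcal I|=Q(D|V|+1)$.

The sum $\tilde w=\sum_{\iota\in\mathcal I}r_{h(\iota)}$ depends on the whole network at every point, so we remove its negligible terms. Fix a smooth, polynomial-time computable function $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. With $\tau=\exp(-\beta^2n/32)$ and $\chi(r)=r\,\psi(\log(r/\tau))$, define

$$
w=\sum_{j<Q}r_{h(*,j)}+\sum_{u\in V}\sum_{a=1}^D\sum_{j<Q}\chi\big(r_{h(u,a,j)}\big). \tag{3}
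$$

### 4.3 Accelerating the Gibbs sampler

A Gibbs sampler on the torus would need many sweeps to cross a segment. To speed it up, we write each angle as a sum of $N$ shares. An update of any share then resamples the angle from its full conditional. Take $N=\lceil280m^2Q^2/\beta\rceil$, let $\Phi$ be the standard normal distribution function, and define

$$
\theta_i(x)=\sum_{l=1}^N\Phi(x_{il})\bmod1,\qquad L(x)=w(\theta(x)),\qquad x\in\mathbb R^{n\times N}. \tag{4}
$$

The dimension is $nN=O(m^6)$. Here and below, constants may depend on $\varepsilon$ unless they are called absolute. For $d>nN$, we append coordinates on which $L$ does not depend.

**Proposition 2.** *For all sufficiently large $m$, every network and every $d\ge nN$, the likelihood (4) belongs to $\mathcal C_d(\varepsilon)$, and*

$$
Q(D|V|+1)-2^{-m}\le Z\le Q(D|V|+1). \tag{5}
$$

The likelihood reveals the network only locally. To state this, put

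$$
b(x)=\big(\cos2\pi\theta_i(x)\big)_{i\le n},\qquad
\Lambda(x)=\{u\in\{0,1\}^m:\langle\sigma(u),b(x)\rangle\ge\eta n\}.
$$

**Proposition 3.** *For all sufficiently large $m$, the following hold.*

1. *The list $\Lambda(x)$ has size polynomial in $m$ and can be computed from $b(x)$ in polynomial time. A line query at $x$ can be answered by testing its members and taking all $2D$ steps from those that are vertices.*
2. *One network draw $u$ and one step to a neighbour $s_au$ suffice to generate a point $X'$ such that*

$$
\|\operatorname{Law}(X')-\pi\|_{\rm TV}\le|V|^{-1}+2^{-m},
\qquad
\mathbb P\big(\{u,s_au\}\cap\Lambda(X')=\emptyset\big)\le2^{-m}.
$$

## 5 Applications

### 5.1 Importance samplers

The first application requires no inverse map. It covers proposals with computable densities, flows with computable Jacobians, and sequential Monte Carlo estimators that are unbiased or biased downwards. Queries and draws used for training count towards the budget.

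**Corollary 1.** *Let $d$ be sufficiently large. Suppose a procedure uses at most $R^{1/2}$ line queries and posterior draws, and returns $W\ge0$ with $\mathbb EW\le Z$ for every $L\in\mathcal C_d(\varepsilon)$. Then $\mathbb E\min(1,W/Z)\le R^{-1/4}$ for some $L\in\mathcal C_d(\varepsilon)$. If $W$ is unbiased, then $\mathbb EW^2\ge R^{1/4}Z^2/8$ for this $L$.*

### 5.2 Gibbs flows and annealing

The second application allows unlimited training.

**Corollary 2.** *Let $d\ge d_0$, and let $\lambda_0$ be a fixed distribution on an auxiliary standard Borel space $\mathcal U$. Consider at most $2^R$ algorithms, each defining for every $L\in\mathcal C_d(\varepsilon)$ a measurable bijection $\Theta$ of $\mathbb R^d\times\mathcal U$. Suppose $\Theta$ and $\Theta^{-1}$ can each be evaluated with at most $R$ line queries. Then there is $L\in\mathcal C_d(\varepsilon)$ for which all these maps satisfy*

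$$
\big\|\Theta_\#(\pi_0\otimes\lambda_0)-\pi\otimes\lambda_0\big\|_{\rm TV}\ge1-1/R .
$$

*Whenever the normalized importance weight ${\rm d}(\pi\otimes\lambda_0)/{\rm d}\Theta_\#(\pi_0\otimes\lambda_0)$ exists, its second moment under the proposal is at least $R/8$.*

The corollary covers the discretized Gibbs flow whenever its one-dimensional coordinate steps are bijections. Such a step can be evaluated or inverted from a single line query.

It also covers interleaved Markov moves, because these can be written as bijections of state and noise [22, 24]. A Gibbs update with conditional distribution function $H$ is the involution $(x_i,v)\mapsto(H^{-1}(v),H(x_i))$. A random walk Metropolis or Hamiltonian move with acceptance ratio $\rho$ and uniform variable $v$ applies its proposal involution and replaces $v$ by $v/\rho$ if $v<\rho$, and otherwise does nothing. Each of these maps preserves the product of the current target and the noise distribution, so it leaves the importance weight unchanged. The weight in Corollary 2 is therefore the usual weight of annealed importance sampling, or of its Gibbs flow version in [16], divided by $Z$. The bridging distributions are arbitrary, subject to the bounds on queries and parameter bits.

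## Appendix A. Convergence of the Gibbs sampler

We use the variational formula

$$
\int\operatorname{Ent}_{\mu(\cdot|x_{-i})}f\,{\rm d}\mu
=\inf_{g=g(x_{-i})>0}\int\Big(f\log\frac fg-f+g\Big){\rm d}\mu ,
$$

and its counterpart for $\operatorname{Ent}_\mu f$, in which $g$ is constant. Two standard facts follow. First, $\mathcal E_\mu(f)$ is concave in $\mu$. Second, the integrand is nonnegative, so changing $\mu$ by a density with values in $[a_1,a_2]$ multiplies a tensorization constant by at most $a_2/a_1$. The latter is the Holley–Stroock argument [17].

*Proof of Proposition 1.* If a distribution has bounded density $f$ relative to $\pi$, updating coordinate $i$ lowers its relative entropy by $\int\operatorname{Ent}_{\pi(\cdot|x_{-i})}f\,{\rm d}\pi$. By convexity and A2, a random update multiplies relative entropy by at most $1-e^{-\varepsilon}/d$. By A1, changing one coordinate changes $\log L$ by at most $2\varepsilon$, so ${\rm KL}(\pi_0\|\pi)\le2\varepsilon d$. This proves the first claim.

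By A1 and the Holley–Stroock argument, every full conditional satisfies the logarithmic Sobolev inequality with constant $2e^{2\varepsilon}$. Substituting this in A2 proves the second claim. ∎

## Appendix B. Properties of the construction

Throughout this appendix, $m$ is sufficiently large. Appending independent Gaussian coordinates preserves all the claims, so we take $d=nN$.

*Proof of Proposition 2.* The sum (3) includes $r_0=1$, so $w\ge1$. Also $0\le r-\chi(r)\le e\tau$. Since $\log|\mathcal I|\le m$ and $\log(1/\tau)$ is of order $m^2$,

$$
0\le\tilde w-w\le e\tau|\mathcal I|\le2^{-m},\qquad w\le\tilde w\le(1+2^{-m})w . \tag{6}
$$

Under $\pi_0$ the vector $\theta(x)$ is uniform, and each $r_h$ has integral one. This proves (5).

Changing one coordinate of $x$ changes one angle. It therefore changes each $\log r_h$, and hence $\log\tilde w$, by at most $2\beta$. By (6), it changes $\log L$ by at most $2\beta+2^{-m}\le\varepsilon$, which proves A1.

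As a function of $x$, $\log r_h$ has first and second partial derivatives bounded by an absolute multiple of $\beta$. Those of $r_h$ and $\chi(r_h)$ are thus bounded by an absolute multiple of $\beta r_h$. Summing and using $\tilde w\le2w$ gives A3 once $C_0$ is large enough.

It remains to prove A2. Let

$$
\nu_h({\rm d}x)=r_h(\theta(x))\,\pi_0({\rm d}x),
\qquad \tilde\pi=\mathbb E_I\,\nu_{h(I)},
$$

where $I$ is uniform on $\mathcal I$. Fix a bounded $f\ge0$, and define

$$
\bar f(\theta)=\mathbb E_{\pi_0}[f\,|\,\theta],\qquad
S_h=\nu_h(f)^{1/2}=r_h(\bar f)^{1/2},\qquad
e_h=\operatorname{Ent}_{r_h}\bar f .
$$

Entropy decomposes over the mixture as

$$
\operatorname{Ent}_{\tilde\pi}f
=\mathbb E_I\operatorname{Ent}_{\nu_{h(I)}}f+\operatorname{Ent}_I\big(S_{h(I)}^2\big). \tag{7}
$$

*Step 1: a single component.* The rows $(x_{il})_{l\le N}$ are independent under $\nu_h$. Relative to a product Gaussian, each row has a log-density of oscillation at most $2\beta$. Tensorizing over rows, and applying the Holley–Stroock argument within each row, gives

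$$
\operatorname{Ent}_{\nu_h}f\le e^{2\beta}\mathcal E_{\nu_h}(f). \tag{8}
$$

*Step 2: the effect of the shares.* Fix a column $l$, and let $y$ denote all the other columns. Up to null sets, $x\mapsto(\theta,y)$ is a bijection. Under $\nu_h$, the vector $\theta$ has density $r_h$, and $y$ is an independent standard Gaussian vector. In these coordinates, updating $x_{il}$ is exactly updating $\theta_i$.

Since $r_h$ is a product density and $\bar f$ is the average of $f$ over $y$, tensorization and convexity of entropy yield

$$
e_h\le\sum_{i=1}^n\int\operatorname{Ent}_{\nu_h(\cdot|x_{-il})}f\,{\rm d}\nu_h .
$$

This holds for every $l$. Summing over $l$ gives

$$
e_h\le N^{-1}\mathcal E_{\nu_h}(f). \tag{9}
$$

*Step 3: adjacent components.* Consecutive parameters $h,h'$ on a segment satisfy $|h-h'|\le2\beta\sqrt n/Q\le1$. Since $\kappa''\le1$, we have ${\rm KL}(r_h\|r_{h'})\le1/2$. Pinsker's inequality then gives $\int\min(r_h,r_{h'})\ge1/2$.

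Let $g=\bar f^{1/2}$ have mean $\mu_h$ and variance $v_h$ under $r_h$. Integrate

$$
(\mu_h-\mu_{h'})^2\le2(g-\mu_h)^2+2(g-\mu_{h'})^2
$$

against $\min(r_h,r_{h'})$ to obtain $(\mu_h-\mu_{h'})^2\le4(v_h+v_{h'})$. Now $S_h$ is the Euclidean norm of $(\mu_h,\sqrt{v_h})$, and $v_h\le e_h$ by the standard inequality $\operatorname{Var}g\le\operatorname{Ent}g^2$ for $g\ge0$. Therefore

$$
(S_h-S_{h'})^2\le5(e_h+e_{h'}). \tag{10}
$$

*Step 4: the network.* Let $E=\sum_{\iota\in\mathcal I}e_{h(\iota)}$. Write $S(u)=S_{\beta\sigma(u)}$, and let $\bar S$ be the mean of $S(u)$ over $V$.

By (10) and Cauchy–Schwarz, the squared difference between any two values of $S$ on a segment is at most $10Q$ times the sum of $e_h$ over that segment, including both endpoints. Because the $s_a$ are permutations, these sums total at most $2E$ over the edge segments. Hence (1) gives

$$
\sum_u(S(u)-\bar S)^2\le\sum_{u,a}\big(S(s_au)-S(u)\big)^2\le20QE .
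$$

Comparing each point of an edge segment with its first endpoint now yields

$$
\sum_{u,a}\sum_{j<Q}\big(S_{h(u,a,j)}-\bar S\big)^2
\le2Q\cdot20QE+2DQ\cdot20QE\le80DQ^2E .
$$

The sum of $e_h$ over the root segment is at most $E$. Comparison with $S(o)$ bounds the contribution of this segment by $Q(20QE+40QE)$. Thus

$$
\operatorname{Var}_IS_{h(I)}\le140DQ^2\,\mathbb E_Ie_{h(I)} .
$$

For the uniform distribution on $J\ge4$ points, [8, Theorem A.1] gives

$$
\operatorname{Ent}S^2\le\frac{\log(J-1)}{1-2/J}\operatorname{Var}S\le2\log J\cdot\operatorname{Var}S .
$$

Using $D\le m$, $\log|\mathcal I|\le m$, inequality (9) and the definition of $N$, we obtain

$$
\operatorname{Ent}_I\big(S_{h(I)}^2\big)\le\beta\,\mathbb E_I\mathcal E_{\nu_{h(I)}}(f). \tag{11}
$$

Equations (7), (8) and (11), with concavity of $\mathcal E_\mu$, imply

$$
\operatorname{Ent}_{\tilde\pi}f\le(e^{2\beta}+\beta)\,\mathcal E_{\tilde\pi}(f).
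$$

By (6) and the Holley–Stroock argument, $\pi$ satisfies this inequality with constant $(1+2^{-m})(e^{2\beta}+\beta)\le e^{4\beta}\le e^{\varepsilon}$. ∎

*Proof of Proposition 3.* We use the list decoding theorem of Guruswami and Sudan [15]. Given at most $P$ distinct points of $\mathbb F_Q^2$, it lists in polynomial time all polynomials of degree at most $m$ that pass through more than $\sqrt{mP}$ of them.

For $b=b(x)$, let

$$
\hat b_y(t)=Q^{-1}\sum_zb_{y,z}(-1)^{\operatorname{Tr}(zt)} .
$$

Parseval's identity gives $\sum_t\hat b_y(t)^2\le1$. So at most $P=4Q/\eta^2$ points $(y,t)$ satisfy $\hat b_y(t)\ge\eta/2$. If $u\in\Lambda(x)$, the mean of $\hat b_y(p_u(y))$ over $y$ is at least $\eta$, so $p_u$ passes through at least $\eta Q/2$ of these points. Our choice of $Q$ ensures $\eta Q/2>\sqrt{mP}$. Thus $\Lambda(x)$ can be listed in polynomial time.

For $|t|\le1/4$ we have $\kappa''(t)\ge e^{-2|t|}/2\ge1/4$, and hence $\kappa(t)\ge t^2/8$. By (2), an edge parameter $h=h(u,a,j)$ satisfies $|h|^2\ge\beta^2n/2$. It follows that $\sum_i\kappa(h_i)\ge\beta^2n/16$. Consequently,

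$$
r_h(\theta(x'))>\tau\quad\Longrightarrow\quad
\max\big\{\langle\sigma(u),b(x')\rangle,\langle\sigma(s_au),b(x')\rangle\big\}>2\eta n. \tag{12}
$$

In an open neighbourhood of the coordinate lines through $x$, we have $\|b(x')-b(x)\|_1\le3\le\eta n$. By (12), an edge contributes to (3) in this neighbourhood only if one of its endpoints belongs to $\Lambda(x)$. The root segment is known. This proves the first assertion.

For the second, choose $u,a,j$ uniformly, and sample $X'$ from $\nu_{h(u,a,j)}$. The omitted root segment has mass at most $1/|V|$ in $\tilde\pi$, and $\|\tilde\pi-\pi\|_{\rm TV}\le2^{-m}$ by (6). Finally, $\nu_h(r_h\le\tau)\le\tau\le2^{-m}$, so (12) gives the claim about $\Lambda(X')$. ∎

## Appendix C. Query lower bounds

Take $m=3k$ and $D=2k$, where $k$ is the largest integer for which $nN\le d$. Then $k$ is at least a constant multiple of $d^{1/6}$. Choose $c$ so that $R\le2^{k/10}$.

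For a surjective linear map $A:\mathbb F_2^{2k}\to\mathbb F_2^\ell$, construct a random network as follows. Name the elements of $\mathbb F_2^\ell$ by a uniformly random injection into $\{0,1\}^{3k}$. Let the root be the name of zero, and let $s_a$ be translation by the $a$th column of $A$. Every nontrivial character equals $-1$ on some column, so Fourier expansion proves (1).

### C.1 Normalizing constants

*Proof of Theorem 1.* In the *small* network, $\ell=k$ and $A$ is a uniform surjection. In the *large* network, $\ell=2k$ and $A$ is the identity. Put $z_0=Q(D2^k+1)$. By (5), $Z\le z_0$ in the small case, whereas

$$
Z\ge2^{k-1}z_0>R^2z_0
$$

in the large case.

By Proposition 3, the algorithm can be simulated with $K\le2^{k/5}$ network operations, up to total variation error $2R2^{-k}$. We compare both cases with one ideal experiment.

In the ideal experiment, each seen name carries a formal position in $\mathbb F_2^{2k}$. The root has position zero, a draw selects a uniform position, and a step adds a coordinate vector. A new position receives a uniform name among those not yet seen or tested. A test of an unseen name is answered negatively.

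Either real experiment can be coupled with the ideal one until one of two events occurs.

- A test hits an unseen vertex. This has probability at most $K4^k/(8^k-K)$.
- Two distinct formal positions have the same image under $A$. The ideal experiment is independent of $A$, and $\mathbb P(Az=0)\le2^{-k}$ for each $z\ne0$. This event therefore has probability at most $K^22^{-k}$.

For large $k$, the laws of $\hat Z$ in the two cases are thus within $2^{-k/2}\le1/R$ in total variation. Success in the small case implies $\hat Z\le Rz_0$, while success in the large case implies $\hat Z>Rz_0$. The two success probabilities, averaged over the networks, sum to at most $1+1/R$. Some network therefore gives the required likelihood. ∎

### C.2 Two-way samplers

We now use only the large network. An algorithm that explores it builds a graph of seen vertices and traversed edges. Call an operation a *surprise* if it is one of the following:

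- a positive test of an unseen name;
- a draw that returns a seen vertex;
- a step that returns a seen vertex from a different connected component of the explored graph.

**Lemma 1.** *Let $k$ be sufficiently large. An algorithm that makes at most $K\le2^{k/3}$ operations on the random large network has at least $s$ surprises with probability at most $4^{-s}$, for every integer $s\ge1$.*

*Proof.* By translation invariance, we may regard the root as the result of an initial draw, which we include in the count. Condition on the history. A test of an unseen name succeeds with probability at most $4^k/(8^k-K)$. A draw is a surprise with probability at most $K/4^k$.

The positions of the seen vertices are uniform among injective assignments consistent with the traversed edges. Within a component, these edges determine the positions up to one translation. For a step from that component, condition also on the positions of all other components. The remaining translation is uniform over at least $4^k-K^2$ values, and at most $K$ of these cause a surprise.

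Each operation is therefore a surprise with conditional probability at most $2^{1-k}$. A union bound over sets of $s$ operations gives $(K2^{1-k})^s\le4^{-s}$. ∎

*Proof of Theorem 2.* Put $\delta=1/R$, $s=\lceil R\rceil+1$ and $t=\lceil16s/\delta\rceil$. Chebyshev's inequality gives

$$
\mathbb P\big(\operatorname{Bin}(t,\delta/4)<s\big)\le1/4. \tag{13}
$$

Fix a sampler $(\lambda,F,B)$ in $\mathcal S$. A *forward run* on $\xi$ evaluates $F(\xi)$ through Proposition 3, and then makes one further line query at $F(\xi)$. For a set $H\subseteq V$ containing the root, call $\xi$ *anchored in $H$* if every vertex appearing in this run is joined to $H$ by edges traversed during the run.

Consider an experiment with two phases.

1. Make $t$ forward runs on independent inputs from $\lambda$.
2. Make $t$ independent trials. In each, generate $X'$ from a network draw $u$ as in Proposition 3, compute $\xi=B(X')$, and make a forward run on $\xi$.

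The number of network operations is at most $R^3\operatorname{poly}(k)\le2^{k/3}$. Fix a network on which the overlap exceeds $\delta$. We show that the experiment has at least $s$ surprises with probability at least $1/2$.

Let $H_j$ be the set of vertices seen after $j$ runs of the first phase. Let $a_j$ be the $\lambda$-probability of not being anchored in $H_j$. The sequence $(a_j)$ is nonincreasing.

If run $j+1$ is not anchored in $H_j$, some component of the graph explored in that run avoids $H_j$. The first vertex of that component to appear must have been found by a test, and this test is a surprise. As long as $a_j>\delta/2$, the next run therefore has a surprise with conditional probability greater than $\delta/2$. By (13),

$$
\mathbb P\big(a_t>\delta/2\text{ and fewer than }s\text{ surprises}\big)\le1/4. \tag{14}
$$

Now condition on a first phase with $a_t\le\delta/2$. The set

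$$
\Gamma=\{(\xi,x):x=F(\xi)\text{ and }\xi\text{ is anchored in }H_t\}
$$

has probability at least $1-\delta/2$ under the law of $(\xi,F(\xi))$. Since the overlap exceeds $\delta$, it has probability at least $\delta/2$ under the law of $(B(X),X)$.

By Proposition 3, each trial of the second phase satisfies both

$$
(B(X'),X')\in\Gamma
\qquad\text{and}\qquad
\{u,s_au\}\cap\Lambda(X')\ne\emptyset
$$

with probability at least $\delta/2-4^{-k}-2\cdot8^{-k}\ge\delta/4$. On this event, the final line query of the forward run sees $u$ or $s_au$. Hence $u$ is joined to $H_t$ in the explored graph. Either the draw of $u$ was a surprise, or $u$ began a new component that merged with an older one during this trial. The latter also requires a surprise.

These events are independent across trials, given the network and the first phase. By (13), the conditional probability of fewer than $s$ surprises is at most $1/4$. Together with (14), this proves the claim.

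Lemma 1 now shows that the sampler has overlap greater than $\delta$ on a fraction at most $2\cdot4^{-s}$ of the networks. Since $2^R\cdot2\cdot4^{-s}<1$, some network gives overlap at most $\delta$ for every member of $\mathcal S$. ∎

### C.3 The applications

Every $W\ge0$ with mean one satisfies

$$
\mathbb E\min(1,W)\ge\tfrac12\,\mathbb P(W>\tfrac12)\ge\frac1{8\,\mathbb EW^2}, \tag{15}
$$

by the Paley–Zygmund inequality.

*Proof of Corollary 1.* Put $\delta=R^{-1/4}$, and suppose $\mathbb E\min(1,W/Z)>\delta$ throughout $\mathcal C_d(\varepsilon)$. Then $\mathbb P(W\ge\delta Z/2)\ge\delta/2$. The maximum of $t=\lceil6/\delta\rceil$ independent copies is at least $\delta Z/2$ with probability at least $1-e^{-3}$. By Markov's inequality, it is at most $10tZ$ with probability at least $9/10$. For large $d$, this estimator contradicts Theorem 1. The last assertion follows from (15). ∎

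*Proof of Corollary 2.* Take $\lambda=\pi_0\otimes\lambda_0$, let $F$ be the first component of $\Theta$, and let $B(x)=\Theta^{-1}(x,U)$ with $U\sim\lambda_0$. Both joint laws in the definition of overlap lie on the graph of $F$. Since $\Theta$ is a bijection, their total variation distance equals the one in the corollary. Apply Theorem 2 and (15). ∎

## Appendix D. Explicit likelihoods

*Proof of Theorem 3.* For a matrix $M$ over $\mathbb F_p$, write $[M]_j$ for its entrywise encoding in the exponent of the generator of $\mathbb G_j$. Let $\mathcal D_{a,b}$ be the law of $([A]_1,[C]_2)$, where $(A,C)$ is uniform subject to

$$
A\in\mathbb F_p^{3\times2},\quad C\in\mathbb F_p^{2\times3},\quad
CA=0,\quad\operatorname{rank}A=a,\quad\operatorname{rank}C=b .
$$

We first show that $\mathcal D_{1,2}$ and $\mathcal D_{2,1}$ are computationally indistinguishable. Changes of basis

$$
(A,C)\mapsto(PAS,\,S'CP^{-1})
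$$

act transitively on the pairs with given ranks. This follows by choosing a basis adapted to $\operatorname{im}A\subseteq\ker C$. Such changes can be applied to encoded matrices, so a random change of basis turns any pair with ranks $a,b$ into a sample from $\mathcal D_{a,b}$.

A Diffie–Hellman challenge encodes

$$
M=\begin{pmatrix}1&x\\y&z\end{pmatrix}.
$$

Its rank is one if $z=xy$, and is two with probability $1-1/p$ if $z$ is uniform.

- For a challenge in $\mathbb G_1$, let $A$ be $M$ with a zero third row appended. Let the only nonzero entry of $C$ be $C_{13}=1$. Randomization produces $\mathcal D_{1,1}$ or $\mathcal D_{2,1}$.
- For a challenge in $\mathbb G_2$, let $C$ be $M$ with a zero first column prepended. Let the only nonzero entry of $A$ be $A_{11}=1$. Randomization produces $\mathcal D_{1,1}$ or $\mathcal D_{1,2}$.

Under SXDH, both $\mathcal D_{1,2}$ and $\mathcal D_{2,1}$ are therefore indistinguishable from $\mathcal D_{1,1}$, and hence from each other.

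Under either of these two laws, $\operatorname{im}A=\ker C$. Define

$$
V=\{[v]_1:Cv=0\}\subseteq\mathbb G_1^3 .
$$

Its size is $p$ in the first case and $p^2$ in the second. Membership can be tested using the pairing and $[C]_2$. Let $m$ be the encoding length of three group elements, and take the identity as root. Let the permutations be translations by $[2^jA_i]_1$, where $A_1,A_2$ are the columns of $A$ and $0\le j<\lceil\log_2p\rceil$. There are $D=2\lceil\log_2p\rceil\le m$ of them.

A nontrivial character of $V$ takes a value $\exp(2\pi{\rm i}t/p)$, with $t\not\equiv0\pmod p$, on one of the columns. For some allowed $j$, the distance from $2^jt/p$ to the integers is at least $1/4$. On the corresponding generator, the squared distance of the character from one is at least two. Fourier expansion proves (1).

We have thus obtained a network whose tests and steps take polynomial time. Proposition 2 gives a likelihood in $\mathcal C_d(\varepsilon)$, with $d=nN$ polynomial in $\log p$. Its description consists of the groups and $([A]_1,[C]_2)$. Proposition 3 reduces its evaluation to polynomially many explicit terms. The margin in (12) permits a rational approximation to $b(x)$ in the decoding step, and $w\ge1$ makes the logarithm stable. This proves the first assertion.

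By (5), the normalizing constants in the two cases lie in known intervals separated by a factor of at least $p/2$. Choose $c'$ so that $\exp(d^{c'})\le p^{1/3}$ for large $p$. An estimator as in the second assertion would distinguish $\mathcal D_{1,2}$ from $\mathcal D_{2,1}$ with advantage at least $1/3$, contradicting SXDH. ∎

## References

1. A. Ben-Hamou, R. I. Oliveira and Y. Peres. Estimating graph parameters with random walks. *Mathematical Statistics and Learning*, 2018.
2. D. Boneh, S. Halevi, M. Hamburg and R. Ostrovsky. Circular-secure encryption from decision Diffie–Hellman. *CRYPTO*, 2008.
3. O. Chehab, A. Korba, A. Stromme and A. Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. *ICLR*, 2025.
4. X. Chen, Z. Chen, K. Liu and X. Zhang. Subquadratic counting via perfect marginal sampling. arXiv:2604.02235, 2026.
5. S. Chib. Marginal likelihood from the Gibbs output. *Journal of the American Statistical Association*, 1995.
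6. P. Caputo, G. Menz and P. Tetali. Approximate tensorization of entropy at high temperature. *Annales de la Faculté des Sciences de Toulouse*, 2015.
7. H. Corrigan-Gibbs and D. Kogan. The discrete-logarithm problem with preprocessing. *EUROCRYPT*, 2018.
8. P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 1996.
9. A. Escala, G. Herold, E. Kiltz, C. Ràfols and J. Villar. An algebraic framework for Diffie–Hellman assumptions. *CRYPTO*, 2013.
10. R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.
11. R. Ge, H. Lee and A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.
12. A. Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 1998.
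13. D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
14. W. Guo, M. Tao and Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv preprint, 2025.
15. V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 1999.
16. J. Heng, A. Doucet and Y. Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. *Journal of the Royal Statistical Society B*, 2021. arXiv:1509.08787.
17. R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 1987.
18. Y. Ishai, A. Kumarasubramanian, C. Orlandi and A. Sahai. On invertible sampling and adaptive security. *ASIACRYPT*, 2010.
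19. M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.
20. P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society B*, 2006.
21. N. Madras and D. Randall. Markov chain decomposition for convergence rate analysis. *Annals of Applied Probability*, 2002.
22. I. Murray and L. T. Elliott. Driving Markov chain Monte Carlo with a dependent random stream. arXiv preprint, 2012.
23. R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.
24. R. M. Neal. How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv preprint, 2012.
25. V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.
26. D. R. Simon. On the power of quantum computation. *SIAM Journal on Computing*, 1997.
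27. M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences*, 2001.
28. H. Wee. On pseudoentropy versus compressibility. *IEEE Conference on Computational Complexity*, 2004.
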